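# Quantum Causal Asymmetry, Born Machines, and Sums of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The memory needed to generate a stochastic process can depend on the direction in which the process is read. Quantum memory reduces this *causal asymmetry* and sometimes removes it, and Thompson et al. (2018) asked whether it always does. We show that it does not. Our starting point is an idea from the study of Born machines: convex combinations of predictions obstruct models whose memory must stay pure. We obtain (i) a Markov chain whose quantum statistical complexity differs from that of its time reversal, with the quantum and classical asymmetries pointing in opposite directions, (ii) a proof that optimal quantum models cannot always be chosen unitary, and (iii) processes on five letters that need memory dimension at most $r+2$ forwards and $\Theta(2^{r/2})$ backwards. Among models with one memory state per causal state, a qutrit can suffice in one direction while no finite dimension suffices in the other.

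## 1 Introduction

Causal models were developed in computational mechanics to measure how much of the past must be stored in order to generate the future. The least entropy $C_\mu^+$ of a classical causal model generally differs from the corresponding quantity $C_\mu^-$ for the time-reversed process (Crutchfield et al., 2009; Ellison et al., 2011). Quantum causal models store the past in non-orthogonal pure states and can use less memory (Gu et al., 2012; Suen et al., 2017). Their least entropies $C_q^\pm$ are called the quantum statistical complexities.

Thompson et al. (2018) found a process with $C_\mu^+\ne C_\mu^-$ and $C_q^+=C_q^-$, and proved that $\max(C_q^+,C_q^-)\le\min(C_\mu^+,C_\mu^-)$ in general. They closed with "the big outstanding question of whether the quantum statistical complexity ever displays asymmetry under time-reversal". They also conjectured that unitarity implies symmetry, and asked whether the optimal model is always unitary.

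Later work has addressed neighbouring tasks. Kechrimparis et al. (2023) found a quantum asymmetry for agents that transform one process into another. They noted that, for time reversal, it was unknown whether quantum memory can flip the preferred direction. Elliott (2026, Proposition 7) proved symmetry for sequences of *quantum* systems with finite memory dimension. To our knowledge, no stochastic process has been shown to have quantum causal asymmetry, in either entropy or dimension.

We approach the question through Srinivasan et al. (2020). They identified non-terminating uniform Born machines with norm-observable operator models (NOOMs), and used convex combinations of reachable states to argue that NOOMs are restrictive. We apply this idea to time reversal. Reversing a Born machine keeps its memory pure. Reversing a more general causal model can produce convex combinations of pure states, and we construct processes for which every way of restoring purity costs memory.

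**Summary of Contributions** In Section 2, we show that unitary models reverse at no cost. In Section 3, we give a Markov chain with $C_q^+<C_q^-$ and $C_\mu^+>C_\mu^-$, for which no unitary model is optimal. This answers the three questions above. We also show that the entropic asymmetry of an $n$-letter Markov chain is $O(\log\log n)$. In Section 4, we prove that the asymmetry in the number of qubits can be exponential. All proofs are in the Appendix.

**Notation** Logarithms are natural, and $S(\rho)=-\operatorname{tr}\rho\log\rho$. We write $\dagger$ for the adjoint and $\delta_j$ for standard basis vectors. A POVM is a family of positive operators summing to $I$. For a word $w=y_1\cdots y_n$ and operators or maps $K_y$, we put $K_w=K_{y_n}\cdots K_{y_1}$. Processes are stationary with a finite alphabet, $P^-$ is the time reversal of $P$, and Hilbert spaces are separable.

## 2 Quantum Causal Models, Born Machines, and Time Reversal

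A hidden quantum Markov model (Monras et al., 2010) assigns to each letter a completely positive map $\mathcal L_y(X)=\sum_jK_{y,j}XK_{y,j}^\dagger$, with $\sum_y\mathcal L_y$ trace-preserving. We call such a family an *instrument*. The following is the definition of Thompson et al. (2018) in this notation.

**Definition 1 (Quantum causal model).** A causal model of $P$ is an instrument together with a measurable assignment of a pure state $\sigma(h)=\psi_h\psi_h^\dagger$ to each infinite past $h$, such that almost surely
$$\mathcal L_y(\sigma(h))=P(y\mid h)\,\sigma(hy)\quad\text{for all }y.\tag{1}$$
Its stationary state is $\rho=\mathbb E\,\sigma(h)$. We write $C_q^+$ and $d_q^+$ for the infima of $S(\rho)$ and $\operatorname{rank}\rho$ over causal models of $P$. The same quantities for $P^-$ are $C_q^-$ and $d_q^-$.

Two pasts have the same *causal state* if they induce the same law on futures, and $C_\mu^+$ is the Shannon entropy of the causal state. Definition 1 allows such pasts to have different memory states.

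A causal model is *unitary* if each $\mathcal L_y$ has one Kraus operator, so that only the output leaves the memory. Such operators form a NOOM. Their relation to matrix product states is developed by Yang et al. (2018) and Srinivasan et al. (2020). A *mixed model* is defined as in Definition 1, but with arbitrary density matrices $\sigma(h)$.

**Theorem 2.1.** *If $P$ has a mixed model with stationary state $\rho$, then so does $P^-$. If $P$ has a unitary causal model with stationary state $\rho$, then so does $P^-$.*

The proof uses the standard reversal of a quantum operation (Crooks, 2008). The second statement confirms that unitarity implies symmetry, and is close in spirit to the result of Elliott (2026). Causal models lie between these two symmetric classes. Any asymmetry must therefore come from a model that discards information while keeping its memory pure.

## 3 Markov Chains, Convex Combinations, and Memory Entropy

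**Definition 2 (Tetrahedron chain).** Fix $0<\eta<1$. Let $e$ be a uniformly random edge of the complete graph on $\{1,2,3,4\}$. With probability $\eta$ let $v=*$, and otherwise let $v$ be a uniformly random endpoint of $e$. Take independent copies $(e_t,v_t)$, $t\in\mathbb Z$, and put $Y_t=(v_t,e_{t+1})$.

This is a Markov chain on 30 letters. Its forward causal states are the six edges, and its reverse causal states are the five values of $v$. The reverse predictions satisfy
$$p(e\mid *)=\frac14\sum_{i=1}^4p(e\mid i).\tag{2}$$
Different density matrices can make the same predictions, so a relation like (2) does not by itself exclude a pure memory. Here, however, the four vertex states fit into a qutrit in only one way. A pure qutrit state that predicts (2) would then give four equidistant points in the plane.

**Theorem 3.1 (Quantum causal asymmetry).** *The tetrahedron chain has $d_q^+\le3<d_q^-$. There are constants $\kappa,\eta_0>0$ such that, for $0<\eta<\eta_0$,*
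$$C_q^+\le\log3,\qquad C_q^-\ge\log3+\kappa\,\eta\log(1/\eta).$$
*Classically, $C_\mu^+=\log6$ and $C_\mu^-\le\log5$.*

**Corollary 3.1.** *For $0<\eta<\eta_0$, every unitary causal model of the tetrahedron chain has entropy at least $C_q^++\kappa\,\eta\log(1/\eta)$.*

Our forward model saves memory by using signs, as in Liu et al. (2019) and Loomis and Crutchfield (2019). The overlap estimates in the lower bound are instances of the fidelity constraint of Suen et al. (2017).

**The Size of the Asymmetry** For Markov chains, symmetry does hold approximately.

**Theorem 3.2.** *Every Markov chain on $n\ge3$ letters satisfies $|C_q^+-C_q^-|\le2\log\log n+4$ and $d_q^\mp\le(d_q^\pm)^2$.*

## 4 Sums of Squares, Weighted Automata, and Memory Dimension

Beyond Markov chains, the bound on dimension fails badly. We use a process that announces a bit and then behaves accordingly for an unbounded time. In reverse the bit comes last, so each prediction is a convex combination over its two values.

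Fix $r\ge1$. Define the orthogonal matrix $B$ on $\mathbb R^r$ by $B\delta_j=\delta_{j+1}$ for $j<r$ and $B\delta_r=-\delta_1$. Thus $B^r=-I$. A *round* is a word $u\in\{a,b\}^*$. Its value $m(u)\in\mathbb Z^r$ is obtained from $m=0$ by reading $u$ with the updates
$$a:\ m\mapsto m+\delta_1,\qquad b:\ m\mapsto Bm.$$
Every word $w\in\mathcal W=\{a,b,\#\}^*$ splits uniquely into possibly empty rounds as $w=u_1\#\cdots\#u_L$. Put $Q(w)=\prod_i\|m(u_i)\|^2$.

**Definition 3 (Sum-of-squares process).** The process $P_r$ is the stationary concatenation of independent blocks $kw$, where $k\in\{0,1\}$ is a *label* and $w\in\mathcal W$. With $\theta=1/5$ and a normalizing constant $Z$, the block probabilities are
$$\pi(0,w)=\theta^{|w|}/Z,\qquad\pi(1,w)=\theta^{|w|}Q(w)/Z.$$

A forward model knows the label. It can hold $m$ in its amplitudes and discard it after each round. A reverse model must keep both labels in superposition. We show that it therefore contains a Born machine that multiplies arbitrarily many sums of $r$ squares, and hence a representation of a Clifford algebra.

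**Theorem 4.1 (Exponential asymmetry).** *Let $\ell=\lfloor(r-1)/2\rfloor$. The process $P_r$ satisfies*
$$d_q^+\le r+2,\qquad2^\ell\le d_q^-\le2^{\ell+2}+1.$$

Thus $\lceil\log_2(r+2)\rceil$ qubits suffice forwards, while the optimum backwards is $r/2+O(1)$ qubits.

**One State per Causal State** The usual constructions give all pasts in a causal state the same memory state (Binder et al., 2018; Liu et al., 2019). Within this class the asymmetry is infinite, already for $r=1$.

**Theorem 4.2.** *Among causal models whose memory state is a function of the causal state, $P_r$ has one of dimension at most $r+2$, and $P_r^-$ has none of finite dimension.*

## 5 Conclusion

We have shown that the simplest quantum causal model of a process can prefer a direction of time, and that this direction can oppose the classical one. Our results concern exact models. The gap in dimension is exponential, but the entropy gap we prove is small. We have not determined whether $|C_q^+-C_q^-|$ can be arbitrarily large.

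## Appendix A: Proofs of Theorems

Iterating (1) and using stationarity gives, for causal and mixed models alike,
$$\mathcal L_w(\rho)=P(w)\,\mathbb E[\sigma(h)\mid h\text{ ends in }w].\tag{3}$$
In particular $\sum_y\mathcal L_y(\rho)=\rho$, so every Kraus operator preserves the support of $\rho$. The memory states lie in this support almost surely. We may therefore assume that $\rho$ is injective.

### Theorem 2.1: mixed models and unitary models are reversible

*Proof.* Every Kraus operator satisfies $K\rho K^\dagger\le\rho$. Hence $\rho^{1/2}x\mapsto\rho^{1/2}K^\dagger x$ extends from the dense range of $\rho^{1/2}$ to a contraction $\tilde K$. Since $\rho^{1/2}\tilde K^\dagger\tilde K\rho^{1/2}=K\rho K^\dagger$, summing over all Kraus operators gives $\sum\tilde K^\dagger\tilde K=I$. These operators define an instrument with
$$\tilde{\mathcal L}_y(\rho^{1/2}X\rho^{1/2})=\rho^{1/2}\mathcal L_y^\dagger(X)\rho^{1/2}.$$

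For $P(w)>0$, let $\tau_w=\rho^{1/2}\mathcal L_w^\dagger(I)\rho^{1/2}/P(w)$, which is a density matrix. Then
$$\tilde{\mathcal L}_y(\tau_w)=\frac{P(yw)}{P(w)}\,\tau_{yw},\tag{4}$$
where the right side is zero if $P(yw)=0$. Trace preservation shows that $\tau_{Y_1\cdots Y_n}$ is a martingale with mean $\rho$. Bounded martingales in the trace class, a separable dual space, converge almost surely in norm. The ratios in (4) converge almost surely to $P(Y_0=y\mid Y_1,Y_2,\dots)$. Passing to the limit in (4), we see that the limiting states form a mixed model of $P^-$ with stationary state $\rho$.

Now suppose the original model is causal and unitary, and put $R=K_w\rho^{1/2}$. The matrices $\tau_w=R^\dagger R/P(w)$ and $\mathcal L_w(\rho)/P(w)=RR^\dagger/P(w)$ have the same nonzero spectrum. By (3) and martingale convergence,
$$\mathbb E\operatorname{tr}\tau_{Y_1\cdots Y_n}^2\longrightarrow\mathbb E\operatorname{tr}\sigma(h)^2=1.$$
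The limiting states are therefore pure almost surely. Each $\tilde{\mathcal L}_y$ has one Kraus operator by construction. ∎

### Theorem 3.1: the tetrahedron chain is asymmetric

We first reduce Markov chains to a single step. Let $p(x,y)$ be the law of two consecutive letters, omitting letters of probability zero. A *one-step model* consists of unit vectors $\psi_x$ and a POVM $\{E_y\}$ with $\psi_x^\dagger E_y\psi_x=p(y\mid x)$. Its state is $\sum_xp(x)\psi_x\psi_x^\dagger$.

**Lemma 1.** *For a Markov chain, $C_q^+$ and $d_q^+$ are the infima of the entropy and rank of the state of a one-step model. One may require letters with the same row $p(\cdot\mid x)$ to share a vector.*

*Proof.* A one-step model gives the causal model $\mathcal L_y(X)=\operatorname{tr}(E_yX)\psi_y\psi_y^\dagger$, with the same state.

Conversely, take a causal model and put $E_y=\mathcal L_y^\dagger(I)$. For each class of letters with equal rows, draw a past conditioned on ending in that class. Assign its memory vector to the whole class. Almost surely this is a one-step model, and its state $\rho'$ has mean $\rho$. Thus $\operatorname{rank}\rho'\le\operatorname{rank}\rho$ almost surely, and concavity gives $\mathbb E\,S(\rho')\le S(\rho)$. ∎

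*Proof of Theorem 3.1.* There are six equiprobable forward causal states and five reverse causal states. This gives the classical statements.

**Forward direction.** On the three-dimensional space $\{z\in\mathbb C^4:\sum_iz_i=0\}$, encode the edge $\{i,j\}$ by $(\delta_i-\delta_j)/\sqrt2$. The compressions of $(1-\eta)\delta_i\delta_i^\dagger$, $i=1,\dots,4$, and of $\eta I$ form a POVM that generates $v$ correctly. The next edge is drawn independently. Hence $d_q^+\le3$ and $C_q^+\le\log3$.

**Reverse direction.** By Lemma 1, it suffices to consider unit vectors $\phi_1,\dots,\phi_4,\phi_*$ and a POVM $\{F_e\}$, obtained by keeping only the edge of the next letter, such that
$$\|F_e^{1/2}\phi_i\|^2=\tfrac13\mathbf 1[i\in e],\qquad\|F_e^{1/2}\phi_*\|^2=\tfrac16.\tag{5}$$
The state is
$$\rho=\frac{1-\eta}4\sum_{i=1}^4\phi_i\phi_i^\dagger+\eta\,\phi_*\phi_*^\dagger.$$
Inserting $I=\sum_eF_e$ and applying Cauchy–Schwarz to each term gives
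$$|\phi_i^\dagger\phi_j|\le\tfrac13\quad(i\ne j),\qquad|\phi_i^\dagger\phi_*|\le\tfrac1{\sqrt2}.\tag{6}$$

Suppose the five vectors span at most three dimensions. By (6), any three vertex vectors have a strictly diagonally dominant Gram matrix, so they span this space. There is also a nontrivial relation $\sum_{i=1}^4\alpha_i\phi_i=0$. Applying $F_{ij}^{1/2}$ gives
$$\alpha_iF_{ij}^{1/2}\phi_i=-\alpha_jF_{ij}^{1/2}\phi_j,$$
so all $|\alpha_i|$ are equal. After changing phases, we may take every $\alpha_i=1$. Write $\phi_*=\sum_iz_i\phi_i$. Then
$$F_{ij}^{1/2}\phi_*=(z_i-z_j)F_{ij}^{1/2}\phi_i,$$
and (5) gives $|z_i-z_j|^2=1/2$ for all $i\ne j$. The plane does not contain four distinct equidistant points. This contradiction proves $d_q^-\ge4$.

Compressing the POVM to the span of the five vectors, we may work in $\mathbb C^5$. The solutions of (5) in $\mathbb C^5$ form a compact set that does not depend on $\eta$. On this set, the fourth largest eigenvalue of $\sum_v\phi_v\phi_v^\dagger$ is continuous and positive, so it is at least some $c>0$. For $\eta\le1/5$, all five weights in $\rho$ are at least $\eta$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\rho$ therefore satisfy
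$$c\eta\le\lambda_4\le\tfrac14.$$
Moreover, (6) gives
$$\operatorname{tr}\rho^2\le\frac{(1-\eta)^2}3+\eta(1-\eta)+\eta^2=\frac{1+\eta+\eta^2}3.$$

Let $g(\lambda)=\lambda(3\lambda-1-\log3\lambda)\ge0$, with $g(0)=0$. Direct expansion shows that
$$S(\rho)-\log3=\sum_jg(\lambda_j)-(3\operatorname{tr}\rho^2-1).$$
The ratio $g(\lambda)/(\lambda\log(1/\lambda))$ is positive and continuous on $(0,1/4]$, and tends to $1$ at zero. It is thus at least some $c'>0$. Since $\lambda\log(1/\lambda)$ increases on this interval,
$$S(\rho)-\log3\ge c'c\,\eta\log\frac1{c\eta}-\eta-\eta^2.$$
For small $\eta$ this is at least $\kappa\eta\log(1/\eta)$ with $\kappa=cc'/2$, uniformly over all models. ∎

*Proof of Corollary 3.1.* By Theorem 2.1, a unitary forward model has entropy at least $C_q^-$. Now apply Theorem 3.1. ∎

### Theorem 3.2: Markov chains are approximately symmetric

*Proof.* Take a forward one-step model and restrict it to the support of its state $\rho$, which has dimension $d\le n$. Put
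$$\tau_y=\rho^{1/2}E_y\rho^{1/2}/p(y),\qquad f_x=\sqrt{p(x)}\,\rho^{-1/2}\psi_x.$$
Then $\sum_xf_xf_x^\dagger=I$, $f_x^\dagger\tau_yf_x=p(x\mid y)$ and $\sum_yp(y)\tau_y=\rho$. Purifications of the $\tau_y$ give a reverse one-step model in dimension $d^2$.

For the entropy we use Gaussian rounding, as in rank-constrained semidefinite programming (Briët et al., 2010). Through the isometry $z\mapsto(f_x^\dagger z)_x$, regard $\tau_y$ as an $n\times n$ matrix with diagonal $p(\cdot\mid y)$. Let $G_y$ be an $n\times k$ matrix with independent centred complex Gaussian columns of covariance $\tau_y/k$. Obtain $\Phi_y$ by rescaling row $x$ to have squared norm $p(x\mid y)$. Viewed as vectors in $\mathbb C^n\otimes\mathbb C^k$, the $\Phi_y$ almost surely form a reverse one-step model, with the POVM that measures the row.

The squared norm of row $x$ of $G_y$ is $p(x\mid y)\xi$, where $\xi$ is an average of $k$ independent exponential variables of mean one. Since $\mathbb E(\sqrt\xi-1)^2\le\mathbb E(\xi-1)^2=1/k$, we get $\mathbb E\|\Phi_y-G_y\|^2\le1/k$.

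Let $\bar\rho$ be the expected state of this model. With $G_y$ in place of $\Phi_y$, the expectation would be $\rho\otimes I/k$. Therefore
$$\|\bar\rho-\rho\otimes I/k\|_1\le\sum_yp(y)\,\mathbb E\big[\|\Phi_y-G_y\|(1+\|G_y\|)\big]\le2/\sqrt k.$$
States in dimension $D$ that differ by at most $2T$ in trace norm have entropies within $T\log D+\log2$ (Audenaert, 2007). By concavity, some realization has entropy at most
$$S(\bar\rho)\le S(\rho)+\log k+\frac{\log(nk)}{\sqrt k}+\log2.$$
For $k=\lceil\log^2n\rceil$, this is at most $S(\rho)+2\log\log n+4$. Apply Lemma 1, and then exchange the two directions. ∎

### Theorem 4.1: the asymmetry in dimension is exponential

**The process.** Since $\|m(u)\|\le|u|$, we have
$$\theta\sum_u\theta^{|u|}\|m(u)\|^2\le\tfrac15\sum_nn^2(2/5)^n<1.$$
Also $3\theta<1$. Both inequalities persist for slightly larger $\theta$. Hence $Z$ and the mean block length are finite, and the stationary process exists.

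Each occurrence of $a$ contributes $B^j\delta_1$ to $m(u)$, where $j$ counts the later occurrences of $b$. The inner product of $B^i\delta_1$ and $B^j\delta_1$ depends only on $|i-j|$. Thus $Q$ is invariant under reversal of words. It follows that $P_r^-$ consists of independent blocks $wk$ of probability $\pi(k,w)$.

**Upper bounds.** In each direction we first build unnormalized maps $\mathcal M_y$ on a direct sum of three spaces. Let $\Pi_0$ and $\Pi_1$ project onto the first and third summands, and put $\Pi=\Pi_0+\Pi_1$.

*Forwards*, use $\mathbb C\oplus\mathbb C\oplus\mathbb C^r$, with vectors $\omega_\circ=(1,0,0)$ and $\omega_m=(0,1,m)$. Let $\mathcal M_a$ and $\mathcal M_b$ each have one Kraus operator, equal to $\sqrt\theta$ times
$$(z,t,m)\mapsto(z,t,m+t\delta_1)\quad\text{and}\quad(z,t,m)\mapsto(z,t,Bm),$$
respectively. Put $X_0=\omega_\circ\omega_\circ^\dagger/Z$, $X_1=\omega_0\omega_0^\dagger/Z$, and
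$$\mathcal M_\#(X)=\theta\operatorname{tr}(\Pi_0X)\,\omega_\circ\omega_\circ^\dagger+\theta\operatorname{tr}(\Pi_1X)\,\omega_0\omega_0^\dagger,\qquad\mathcal M_k(X)=\operatorname{tr}(\Pi X)X_k.$$
Every matrix reached from $X_k$ is a multiple of $\omega_\circ\omega_\circ^\dagger$ or of some $\omega_m\omega_m^\dagger$. Moreover, $\operatorname{tr}(\Pi\mathcal M_w(X_k))=\pi(k,w)$.

*Backwards*, take $2\ell+2\ge r$ anticommuting Hermitian unitaries $\gamma_j$ on $V=\mathbb C^{2^{\ell+1}}$. Put $\gamma(m)=\sum_{j\le r}m_j\gamma_j$, so that $\gamma(m)^2=\|m\|^2I$. The $\gamma_j$ generate the full matrix algebra, whose $*$-automorphisms are inner. Hence there is a unitary $U$ with $U\gamma(m)U^\dagger=\gamma(Bm)$.

On $\mathbb C\oplus V\oplus V$, let the single Kraus operators for $a$, $b$ and $\#$ send $(z,\xi,\zeta)$ to $\sqrt\theta$ times
$$(z,\xi,\zeta+\gamma_1\xi),\qquad(z,U\xi,U\zeta),\qquad(z,\zeta,0),$$
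respectively. Let $\omega=(1,\xi_0,0)$ with $\|\xi_0\|=1$, and put
$$X_0=X_1=\omega\omega^\dagger/Z,\qquad\mathcal M_k(X)=\operatorname{tr}(\Pi_kX)X_k.$$
Reading $w$ takes $\omega$ to $\theta^{|w|/2}(1,\xi,\gamma(m)\xi)$. Here $m$ is the value of the current round, and $\|\xi\|^2$ is the product of $\|m(u)\|^2$ over the completed rounds. Hence $\operatorname{tr}(\Pi_k\mathcal M_w(X_0))=\pi(k,w)$.

In either direction, restrict to the span of the reachable vectors and set
$$\Sigma=\sum_{w\in\mathcal W}\mathcal M_w^\dagger(\Pi).$$
This positive series converges, because its quadratic form is finite on every reachable vector. Since $\pi$ sums to one, $\mathcal M_0^\dagger(\Sigma)+\mathcal M_1^\dagger(\Sigma)=\Pi$. Consequently $\sum_y\mathcal M_y^\dagger(\Sigma)=\Sigma$.

We now normalize as in Srinivasan et al. (2020, Theorem 4.1). Every Kraus operator $K$ satisfies $K^\dagger\Sigma K\le\Sigma$, and so preserves $\ker\Sigma$. The operators $\Sigma^{1/2}K\Sigma^{-1/2}$ on the range of $\Sigma$ therefore form an instrument with
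$$\mathcal L_y(\Sigma^{1/2}X\Sigma^{1/2})=\Sigma^{1/2}\mathcal M_y(X)\Sigma^{1/2}.$$
After a label $k$, the memory resets to the normalization of $\Sigma^{1/2}X_k\Sigma^{1/2}$, and it stays pure thereafter. The probability of next emitting $wk'$ is
$$\frac{\operatorname{tr}\big(\Sigma\,\mathcal M_{wk'}(X_k)\big)}{\operatorname{tr}(\Sigma X_k)}.$$
Writing $\pi(k)=\sum_w\pi(k,w)$, this equals $\pi(k,w)\pi(k')/\pi(k)$ forwards and $\pi(k',w)$ backwards. These are the required laws. Almost every past contains a label and so determines the memory. We obtain causal models of dimensions at most $r+2$ and $2^{\ell+2}+1$.

**Lower bound.** We use three lemmas. The first extracts a Born machine from any pure reverse model.

**Lemma 2.** *Suppose $P_r^-$ has a causal model of finite dimension $N$. Then there are $N\times N$ matrices $K_a,K_b,K_\#,C_0,C_1$ and a vector $\psi$ such that, for every $w\in\mathcal W$,*
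$$\|C_1K_w\psi\|^2=Q(w)\,\|C_0K_w\psi\|^2,\qquad C_0K_w\psi\ne0.\tag{7}$$
*Moreover, $K_w\psi$ is proportional to $\psi_{hw}$ for a fixed past $h$ ending in a label.*

*Proof.* For almost every past $h$ ending in a label, (1) holds at $h$ and at all its finite continuations of positive probability. Fix such an $h$, and put $\psi=\psi_h$ and $C_k=\mathcal L_k^\dagger(I)^{1/2}$. Every $w\in\mathcal W$ has positive conditional probability. The block law gives
$$P(0\mid hw)>0,\qquad P(1\mid hw)=Q(w)P(0\mid hw).$$
So (7) holds with $\psi_{hw}$ in place of $K_w\psi$.

Let $y\in\{a,b,\#\}$. By (1) and purity, each Kraus operator of $\mathcal L_y$ maps $\psi_{hw}$ into the line through $\psi_{hwy}$. At least one of them does not annihilate it. The linear span of these Kraus operators is not a countable union of proper subspaces. It therefore contains a matrix $K_y$ that annihilates none of the $\psi_{hw}$. By induction, $K_w\psi$ is a nonzero multiple of $\psi_{hw}$. ∎

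The second lemma is a standard use of exponential polynomials. It lets us differentiate with respect to the length of a run.

**Lemma 3.** *For every $N\times N$ matrix $K$, there is a matrix polynomial $K(s)$ with $K(0)=K^N$ and the following property. Suppose a polynomial identity in $n_1,\dots,n_p$, the entries of the $K^{n_i}$, and their complex conjugates holds for all integers $n_i\ge N$. Then it holds for all real $s_i$ after replacing $n_i$ by $N+s_i$ and $K^{n_i}$ by $K(s_i)$.*

*Proof.* The Jordan form gives $K^n=\sum_\lambda\lambda^nT_\lambda(n)$ for $n\ge N$, where $\lambda$ runs over the nonzero eigenvalues and the $T_\lambda$ are matrix polynomials. Set $K(s)=\sum_\lambda\lambda^NT_\lambda(N+s)$.

In the identity, replace each explicit $n_i$ by a real variable $x_i$, and replace $K^{n_i}$ by $\sum_\lambda\lambda^{n_i}T_\lambda(x_i)$. The difference of the two sides becomes a finite sum $\sum_\alpha\alpha^nf_\alpha(x)$, with distinct $\alpha\in(\mathbb C\setminus\{0\})^p$ and polynomials $f_\alpha$. It vanishes when $x=n$ and all $n_i\ge N$. The functions $n^\beta\alpha^n$, for multi-indices $\beta$, are linearly independent on this set. Hence every $f_\alpha$ is zero. Now take $n_i=N$ and $x_i=N+s_i$. ∎

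The third lemma extends the classical bound of Radon (1922) and Hurwitz (1923) to automata. It uses familiar tools for semigroups of constant spectral radius (Omladič and Radjavi, 1997; Protasov and Voynov, 2017).

**Lemma 4.** *Let $G:\mathbb R^r\to\mathbb C^{N\times N}$ be real-linear. Suppose there are a matrix $C$, a vector $\chi$ and numbers $c_L>0$ such that*
$$\|C\,G(t_L)\cdots G(t_1)\chi\|=c_L$$
*for all $L\ge0$ and all unit vectors $t_1,\dots,t_L$. Then $N\ge2^\ell$.*

*Proof.* By a *product* we mean a product of matrices $G(t)$ with $\|t\|=1$.

First minimize the automaton. Restrict to the span of the vectors $W\chi$, and then quotient by the common kernel of the maps $CW$, where $W$ runs over all products including the empty one. This preserves the hypothesis and does not increase $N$. There are now finitely many products $U_i,V_j$ such that
$$\|X\|_*=\max_{i,j}\|CU_iXV_j\chi\|$$
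is a norm on matrices. All products of length $L$ have the same norm $\nu_L>0$.

In particular, $G(\delta_1)$ is not nilpotent. Let $\beta>0$ be its spectral radius. Gelfand's formula gives $\nu_L^{1/L}\to\beta$. Applied again, it shows that every product of length $L$ has spectral radius $\beta^L$. After dividing $G$ by $\beta$, every product has spectral radius one.

Put the matrices $G(t)$ in simultaneous block triangular form with irreducible diagonal blocks, and delete the off-diagonal blocks. This preserves real-linearity and the spectra of products. In each block that is not identically zero, the products span the full matrix algebra by Burnside's theorem. Within that block, $|\operatorname{tr}(WW')|\le N$ for all products $W,W'$. Letting $W'$ run over a basis of products shows that the products are bounded. The closure $\mathcal S$ of the nonempty products is thus a compact semigroup, and all its elements have spectral radius one.

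Let $d\ge1$ be the least rank in $\mathcal S$. The closure of the powers of an element of rank $d$ is a compact semigroup, so it contains an idempotent $E$, which also has rank $d$. By minimality, every element of $E\mathcal SE$ is invertible on the range of $E$. A compact semigroup of invertible matrices is a group, and a compact matrix group preserves an inner product. For this inner product on the range of $E$, the matrices $H(t)=EG(t)E$ are unitary when $\|t\|=1$. Hence
$$H(t)^\dagger H(t)=\|t\|^2I\quad\text{for all }t\in\mathbb R^r.$$

Put $J_j=H(\delta_1)^\dagger H(\delta_j)$ for $2\le j\le r$. Polarization gives $J_j^\dagger=-J_j$, $J_j^2=-I$, and $J_iJ_j=-J_jJ_i$ for $i\ne j$. The complex Clifford algebra on $2\ell\le r-1$ generators is the algebra of $2^\ell\times2^\ell$ matrices. It acts unitally on the range of $E$, so $N\ge d\ge2^\ell$. ∎

*Proof of the lower bound in Theorem 4.1.* Take the matrices of Lemma 2. For $n\in\mathbb N^{2r}$, consider the round
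$$u(n)=a^{n_1}b\,a^{n_2}b\cdots a^{n_{2r}}b.$$
Its value is
$$\mu(n)=\sum_{j=1}^{2r}n_jB^{2r+1-j}\delta_1.$$
The linear map $\mu:\mathbb R^{2r}\to\mathbb R^r$ is onto, and $\mu(N,\dots,N)=0$ because $B^r=-I$. With $K_a(s)$ from Lemma 3, define
$$A(s)=K_bK_a(s_{2r})\cdots K_bK_a(s_1)K_\#,\qquad\chi=K_a\psi.$$

Apply (7) to the words $a\#u(n^1)\#\cdots\#u(n^L)$, noting that $\|m(a)\|=1$. Lemma 3 gives, for all $s^1,\dots,s^L\in\mathbb R^{2r}$,
$$\|C_1A(s^L)\cdots A(s^1)\chi\|=\|C_0A(s^L)\cdots A(s^1)\chi\|\prod_{i=1}^L\|\mu(s^i)\|.\tag{8}$$
The vector $A(0)^L\chi$ equals $K_w\psi$ for an actual word $w$. By (7), $c_L=\|C_0A(0)^L\chi\|$ is positive.

The polynomial vector on the left of (8) vanishes whenever some $s^i=0$. Each of its monomials therefore involves all $L$ groups of variables. It has no terms of degree below $L$, and its part of degree $L$ is $C_1A'(s^L)\cdots A'(s^1)\chi$, where $A'$ is the linear part of $A$. Replace each $s^i$ by $\varepsilon s^i$, divide by $\varepsilon^L$, and let $\varepsilon\downarrow0$. This gives
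$$\|C_1A'(s^L)\cdots A'(s^1)\chi\|=c_L\prod_{i=1}^L\|\mu(s^i)\|.$$
Let $G$ be $A'$ composed with a linear right inverse of $\mu$. Lemma 4 gives $N\ge2^\ell$. ∎

### Theorem 4.2: one state per causal state gives infinite asymmetry

*Proof.* The forward model above has memory states indexed by $\omega_\circ$ and by $\omega_m$, $m\in\mathbb Z^r$. We check that these have distinct futures, so that the causal state determines the memory.

The word $b^{2r}$ acts on $\mathbb Z^r$ as the identity, and $b^rab^r$ inverts $a$. The rounds therefore act as a group. It contains all integer translations, so it is transitive. From $\omega_m$, the continuation $u\#$ has probability zero exactly when $u$ sends $m$ to $0$. For each $m$ there is such a $u$, and it sends no other point to $0$. From $\omega_\circ$, every $u\#$ has positive probability. The futures are thus distinct.

Now suppose $P_r^-$ has a model of finite dimension $N$ whose memory is a function of the causal state. Use Lemma 2, choosing $h$ outside a null set so that this property holds at every $hw$. Keep the notation of the preceding proof.

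Let $n'$ be $n$ with its two halves exchanged, so that $\mu(n')=-\mu(n)$. The law of the future after $h\,a\#u\#$ depends on the round $u$ only through $\|m(u)\|^2$. The words $a\#u(n)\#$ and $a\#u(n')\#$ therefore give proportional vectors $K_w\psi$.

Append the round $a$, and put $F_k(s)=C_kK_aK_\#A(s)\chi$. Applying Lemma 3 to this proportionality and to (7) gives, for all real $s$,
$$F_1(s)\otimes F_0(s')=F_1(s')\otimes F_0(s),\qquad\|F_1(s)\|=\|\mu(s)\|\,\|F_0(s)\|.$$
Also $F_0(0)\ne0$ by (7).

Take $s=\varepsilon(\delta_1-\delta_{r+1})$, so that $s'=-s$ and $\|\mu(s)\|=2|\varepsilon|$. Write $f_k(\varepsilon)=F_k(s)$. The second identity gives $f_1(0)=0$ and shows that the derivative $\dot f_1(0)$ is nonzero. Differentiating the first identity at $\varepsilon=0$ gives
$$\dot f_1(0)\otimes f_0(0)=-\dot f_1(0)\otimes f_0(0).$$
Both factors are nonzero, which is a contradiction. ∎
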